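# Minimal sample size and maximin power in balanced ANOVA models with any number of crossed and nested factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study tests for a fixed factor $A$ in balanced ANOVA models with any number of fixed or random factors. Spangl, Kaiblinger, Ruckdeschel and Rasch showed that the minimal sample size of the $F$-test is reached by varying a single "pivot" parameter. They assume at most three factors, an exact $F$-ratio of mean squares, and real-valued parameters. We obtain a pivot theorem without these assumptions, and we optimize over all level $\alpha$ tests. In general there are several pivots, and each gives an upper bound for the worst case power of every test. The least of these bounds is attained for all designs in a large class of models, including the three-way cross classification with two random factors. It is attained in every model once the denominator degrees of freedom are large enough. In these cases we obtain the exact minimal integer design. We also show that the minimal size grows with an exponent given by a fractional covering number.

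**Keywords:** ANOVA. Mixed model. Maximin test. Behrens–Fisher problem. Sample size.

**MSC 2020:** 62K05; 62J10; 62C20.

## 1. Introduction

Let $A$ be a fixed factor in a balanced ANOVA model with normal effects and errors, and let $H_0$ state that all effects of $A$ vanish. The model may have any number of further factors. In model formulas the random factors are bold, $A\times B$ means crossing with interaction, and $A\succ B$ means that $B$ is nested in $A$. The factors $A,B,C$ have $a,b,c$ levels, and there are $n$ replicates. These numbers, apart from $a$, are the *parameters* of the design. We ask for the smallest design in which a prescribed power can be guaranteed, however the total variance splits into its components.

Our starting point is Spangl, Kaiblinger, Ruckdeschel and Rasch (2019), cited below as SKRR. For a list of models with at most three factors, they determine the noncentrality parameter of the exact $F$-test and its least favorable value. Their main structural result (SKRR, Theorem 2.7) settles a conjecture of Rasch, Pilz, Verdooren and Gebhardt (2011). It says that for real parameters the minimal size is reached by varying one "pivot" parameter. They also show by examples that this can fail for integer parameters, and for models without an exact $F$-ratio of mean squares.

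The simplest models of the latter kind are $A\times\boldsymbol B\times\boldsymbol C$ and $(A\succ\boldsymbol B)\times\boldsymbol C$. The sample size methods known to us for such models rest on the approximation of Satterthwaite (1946), often combined with simulation. See Wang, Rasch and Verdooren (2005), Rasch, Spangl and Wang (2012), and Westfall, Kenny and Judd (2014). The same approximation is used in the recent trial designs of Walwyn et al. (2026). Wani and Singh (2026) find maximin allocations in cluster randomized trials, for a given large-sample test.

This article treats all balanced models and all tests.

- We give the noncentrality parameter of an exact test of Bartlett–Scheffé type in every model, together with its sharp lower bound (Theorem 2.1).
- We bound the power that any level $\alpha$ test can guarantee, and we give tests that attain the bound (Theorem 2.4).
- We deduce the minimal integer design, in which each pivot is found separately from one noncentral $F$-distribution (Theorem 2.6). We also find the growth rate of the minimal size (Theorem 2.7).
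- For given variance components, we extend the pivot theorem of SKRR to all balanced models, and we give a condition under which it survives rounding (Theorem 4.1).

Section 2 states the main results. Section 3 applies them to the three-way models with two pivots, and Section 4 deals with given variance components. Appendix A contains the proofs.

## 2. Main results

The factors form a finite set, partially ordered by nesting $\succ$. The replicates count as a random factor that is nested in all others. Factor $F$ has $n_F\ge2$ levels within each level combination of the factors that it is nested in. The observations form an array $y$ with one index per factor, so the size is $N=\prod_F n_F$.

A factor that $A$ is nested in is counted as fixed. The effects of $A$ are constants only after conditioning on the levels of such a factor, and Table 1 of SKRR has the same entries whether it is fixed or random.

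A *term* is a set $t$ of factors such that $G\in t$ and $F\succ G$ imply $F\in t$. A factor of $t$ is *innermost* if no other factor of $t$ is nested in it. Let $W_t$ be the space of arrays that depend only on the indices in $t$ and have mean zero along each innermost factor of $t$. Its dimension is
$$
d_t=\prod_{F\in t\text{ innermost}}(n_F-1)\prod_{F\in t\text{ not innermost}}n_F .\tag{1}
$$
The model is $y=\sum_t u_t$, with independent summands, one for each term.

- If all factors of $t$ are fixed, then $u_t$ is an unknown element of $W_t$.
- Otherwise $t$ is called random. Then $u_t$ arises from independent $N(0,\sigma_t^2)$ variables, one per level combination of $t$, by centering along each fixed innermost factor of $t$.

This is the restricted mixed model, with the expected mean squares of Cornfield and Tukey (1956), and it reproduces Table 1 of SKRR. The term containing all factors is the error. Its variance $\sigma^2$ is positive, and the other components are nonnegative. The sum of all components is $\sigma_y^2$, and $S$ is the sum of the squared effects of $A$.

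We write $\Pi(p,d,\lambda)$ for the power of the level $\alpha$ $F$-test with degrees of freedom (d.f.) $p,d$ and noncentrality parameter $\lambda$, where $0<\alpha<1$.

### 2.1. The noncentrality parameter

A *pivot* is a random factor that is not nested in another random factor. Let $k\ge1$ be the number of pivots, and let $k(t)$ be the number of pivots in the term $t$. For a set $J$ of pivots, let $t_J$ be the smallest term containing $A$ and $J$. Thus $t_\emptyset$ carries the effects of $A$. For $t\supseteq t_\emptyset$ put
$$
R_t=\prod_{F\in t\setminus t_\emptyset}n_F .
$$
For a pivot $G$ we abbreviate $t_G=t_{\{G\}}$, $d_G=d_{t_G}$ and $R_G=R_{t_G}$. Finally, let
$$
p=d_{t_\emptyset},\qquad d=\min_G d_G,\qquad R=\min_G R_G .
$$
Table 1 shows some cases.

**Table 1.** Pivots of six models. In each of them $p=a-1$.

| Model | Pivots | $d_G$ | $R_G$ |
|---|---|---|---|
| $A\succ\boldsymbol B\succ\boldsymbol C$ | $B$ | $a(b-1)$ | $b$ |
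| $A\times(B\succ\boldsymbol C)$ | $C$ | $(a-1)b(c-1)$ | $bc$ |
| $A\times\boldsymbol B\times\boldsymbol C$ | $B,\ C$ | $(a-1)(b-1),\ (a-1)(c-1)$ | $b,\ c$ |
| $A\succ(\boldsymbol B\times\boldsymbol C)$ | $B,\ C$ | $a(b-1),\ a(c-1)$ | $b,\ c$ |
| $(A\succ\boldsymbol B)\times\boldsymbol C$ | $B,\ C$ | $a(b-1),\ (a-1)(c-1)$ | $b,\ c$ |
| $A\times(D\succ(\boldsymbol B\times\boldsymbol C))$ | $B,\ C$ | $(a-1)n_D(b-1),\ (a-1)n_D(c-1)$ | $n_Db,\ n_Dc$ |

A term $t\supsetneq t_\emptyset$ is *active* if it has no fixed innermost factor other than $A$. The sum of the variance components of the active terms is $\sigma_{y,\mathrm{active}}^2\le\sigma_y^2$.

Fix an orthonormal basis of each $W_{t_J}$ before seeing the data. Let $Z_J$ be the vector of coordinates of $y$ with respect to this basis, divided by $(\prod_{F\notin t_\emptyset}n_F)^{1/2}$. Let $Z_J^{(m)}$ consist of its first $m$ entries. Define
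$$
X=\sum_{|J|\text{ even}}Z_J^{(p)},\qquad Z=\sum_{|J|\text{ odd}}Z_J^{(d)},\qquad \boldsymbol F_A=\frac{|X|^2/p}{|Z|^2/d}.\tag{2}
$$
The first sum includes $J=\emptyset$. The sums are well defined, because by (1) the dimension $d_t$ does not decrease when $t$ grows.

**Theorem 2.1.** *In every balanced model, $\boldsymbol F_A$ has an $F$-distribution with d.f. $p,d$ and noncentrality parameter*
$$
\lambda=\frac S\tau,\qquad \tau=\sum_{t\text{ active}}2^{k(t)-1}\frac{\sigma_t^2}{R_t}.\tag{3}
$$
*Moreover,*
$$
\lambda\ \ge\ \frac{RS}{\sigma_{y,\mathrm{active}}^2}\ \ge\ \frac{RS}{\sigma_y^2},
$$
*and in neither bound can $R$ be replaced by a larger number.*

**Example 2.2.** In $A\times\boldsymbol B\times\boldsymbol C$ we have $d=(a-1)(\min(b,c)-1)$ and
$$
\lambda=\frac{\sum_i\alpha_i^2}{\frac1b\sigma_{\alpha\beta}^2+\frac1c\sigma_{\alpha\gamma}^2+\frac2{bc}\sigma_{\alpha\beta\gamma}^2+\frac2{bcn}\sigma^2}.
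$$

**Remark 2.3.** (i) For $k=1$, the statistic (2) is the usual ratio of mean squares. All models in Table 1 of SKRR have $k=1$, and their pivot parameter is our $n_G$.

(ii) Adding independent normal vectors to match two variances is the device of Bartlett and of Scheffé (1943). Exact tests of this type for balanced mixed models are due to Seifert (1979, 1981); see also Khuri, Mathew and Sinha (1998). We do not claim the construction as new. What we need from Theorem 2.1 is that the factors $2^{k(t)-1}$, which are the price of exactness, cost nothing in the least favorable case.

### 2.2. Least favorable case power

For $\Delta>0$ consider the alternative
$$
H_\Delta:\quad S\ge\Delta\,\sigma_y^2 .
$$
A test, possibly randomized, has *level* $\alpha$ if its rejection probability under $H_0$ is at most $\alpha$ for all variance components and all other fixed effects. Its *guaranteed power* is the infimum of its power over $H_\Delta$. The *maximin power* $P^*$ of a design is the supremum of the guaranteed power over all level $\alpha$ tests. For each pivot $G$ put
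$$
P_G=\Pi(p,d_G,R_G\Delta).
$$

We need a second test for designs in which $d$ and $R$ come from different pivots. Order the pivots arbitrarily. Let $Z'_G$ be the sum of the vectors $Z_J^{(d_G)}$ over all sets $J$ of odd cardinality whose first element is $G$. Put $s_G=|Z'_G|^2/d_G$ and $s=\sum_Gs_G$. Let $q_G$ be $p$ times the $(1-\alpha)$-quantile of the central $F$-distribution with d.f. $p,d_G$. For a constant $\gamma$, the second test rejects if
$$
|X|^2>\sum_Gq_Gs_G-\gamma\sum_G\frac{s_G(s-s_G)}{d_G\,s}.\tag{4}
$$

**Theorem 2.4.** *The following hold in every balanced model.*

(i) *The maximin power satisfies $P^*\le\min_GP_G$.*

(ii) *The $F$-test based on* (2) *has guaranteed power $\Pi(p,d,R\Delta)$. If some pivot has both $d_G=d$ and $R_G=R$, then this test is maximin and*
$$
P^*=\min_G\Pi(p,d_G,R_G\Delta).\tag{5}
$$

(iii) *Let $K\subset(\alpha,1)$ be compact. There are constants $\gamma$ and $\nu_0$, depending only on $p,k,\alpha,K$, such that for $d\ge\nu_0$ the test* (4) *has level $\alpha$, and its guaranteed power is at least $P$ for every $P\in K$ with $P\le\min_GP_G$. In particular,* (5) *holds whenever $d\ge\nu_0$ and $\min_GP_G\in K$.*

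**Remark 2.5.** (i) SKRR prescribe the range $\delta$ of the effects of $A$ relative to $\sigma_y$. Effects with range at least $\delta$ have $S\ge\delta^2/2$, and multiples of $(\delta/2,-\delta/2,0,\dots,0)$ attain each such value of $S$. So their setting corresponds to $\Delta=\delta^2/(2\sigma_y^2)$. The two notions of guaranteed power agree for every test whose power depends on the effects of $A$ only through $S$. This includes (2), (4), and all tests computed from the ANOVA sums of squares. For other tests, such as the studentized range test, our upper bound refers to $H_\Delta$.

(ii) The bound $P_G$ comes from the case where $t_G$ takes all the variance. For three-way models, Rasch, Spangl and Wang (2012) and SKRR (Lemma 3.1) observe that vanishing components lead to exact $F$-tests. Formula (5) says that such boundary cases determine the maximin power, although the test must work without knowing which case occurs.

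(iii) For $p=1$ and $\gamma=0$, the critical value in (4) is that of Banerjee (1960). Let $q$ be the $(1-\alpha)$-quantile of $\chi_p^2$. For $\gamma=q(q-p+2)/2$, the critical value agrees to first order with the series of Welch (1947) and James (1954). We take $\gamma$ somewhat below this value, which leaves a margin in both level and power. The margins absorb all remainders, so Theorem 2.4(iii) has no error term.

### 2.3. Minimal sample size

Fix a required power $P_0\in(\alpha,1)$. A design is *adequate* if some level $\alpha$ test has guaranteed power at least $P_0$. In this subsection all parameters are integers.

First suppose that the numbers of levels of the fixed factors are prescribed. Then $P_G$ depends on the single parameter $n_G$, since $G$ is the only random factor in $t_G$. Define the *pivot design* $n^*$ by
$$
n_G^*=\min\{n_G\ge2:\ P_G\ge P_0\}\ \text{ for each pivot }G,\qquad n_F^*=2\ \text{ for each other random factor }F.
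$$
The following is the central result of this article.

**Theorem 2.6.** *Let the numbers of levels of the fixed factors be prescribed.*

(i) *Every adequate design has $n_F\ge n_F^*$ for all random factors $F$. Hence, if $n^*$ is adequate, it is the unique adequate design of minimal size.*

(ii) *The design $n^*$ is adequate if at $n^*$ some pivot has both $d_G=d$ and $R_G=R$. This holds for all $\alpha,P_0,\Delta$ if all pivots are nested in the same, possibly empty, set of factors, and in particular if $k=1$.*

(iii) *In every model there is $\Delta_0>0$ such that $n^*$ is adequate for all $\Delta\le\Delta_0$.*

(iv) *In every model and for every $\Delta$, the following design is adequate. Start from $n^*$, choose a pivot $G_0$ with the least $d_G$, and raise the other pivot parameters, where necessary, until $R_G\ge R_{G_0}$.*

Next let all parameters vary, including those of the fixed factors other than $A$. Put $I_G=t_G\setminus t_\emptyset$ and
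$$
\kappa=\min\Big\{\sum_Fx_F:\ x_F\ge0,\ \ \sum_{F\in I_G}x_F\ge1\text{ for every pivot }G\Big\}.\tag{6}
$$
This is the fractional covering number of the sets $I_G$.

**Theorem 2.7.** *Fix the model and $a,\alpha,P_0$, and let all parameters vary.*

(i) *For all sufficiently small $\Delta$, the adequate designs of minimal size are exactly the minimizers of $N$ subject to the $k$ inequalities $P_G\ge P_0$. In these designs every parameter outside $\bigcup_GI_G$ equals $2$.*

(ii) *As $\Delta\to0$, the minimal size lies between two positive constant multiples of $\Delta^{-\kappa}$.*

(iii) *We have $\kappa\ge1$, with equality if and only if some factor belongs to every $I_G$.*

**Example 2.8.** (i) If $A$ is crossed with $k$ crossed random factors, then $\kappa=k$.

(ii) In $A\times(D\succ(\boldsymbol B\times\boldsymbol C))$ we have $\kappa=1$. A size of order $\Delta^{-1}$ is reached by increasing the number of levels of the *fixed* factor $D$. If $n_D$ stays bounded, order $\Delta^{-2}$ is necessary. So with four factors it can be wrong to increase the random factor nearest to $A$, which is the rule of SKRR (Remark 2.9) for the models in their list.

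(iii) Every rational number $m/j\ge1$ occurs as $\kappa$. Cross $A$ with $m$ crossed fixed factors, and for each set of $j$ of these add one random factor nested in exactly that set. Weight $1/j$ on each of the $m$ fixed factors gives $\kappa\le m/j$. Each factor occurs in at most $\binom{m-1}{j-1}$ of the $\binom mj$ constraints in (6), so adding the constraints gives $\kappa\ge m/j$.

## 3. Three-way models with two pivots

Up to renaming, three of the three-way models have two pivots. None of them is covered by the theorems of SKRR. Put
$$
P_\times(m)=\Pi\big(a-1,(a-1)(m-1),m\Delta\big),\qquad P_\succ(m)=\Pi\big(a-1,a(m-1),m\Delta\big).
$$
Let $m_\times$ and $m_\succ$ be the least integers $m\ge2$ at which these functions reach $P_0$. Then $m_\succ\le m_\times$.

**Corollary 3.1.** (i) *In $A\times\boldsymbol B\times\boldsymbol C$ we have $P^*=P_\times(\min(b,c))$ for every design. The minimal design is $(b,c,n)=(m_\times,m_\times,2)$.*

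(ii) *In $A\succ(\boldsymbol B\times\boldsymbol C)$ we have $P^*=P_\succ(\min(b,c))$ for every design. The minimal design is $(m_\succ,m_\succ,2)$.*

(iii) *In $(A\succ\boldsymbol B)\times\boldsymbol C$ we have $P^*=\min(P_\succ(b),P_\times(c))$ for every design outside the range*
$$
b<c<b+\frac{b-1}{a-1}.\tag{7}
$$
*For given $a$, $\alpha$ and compact $K\subset(\alpha,1)$, and for all but finitely many pairs $(b,c)$ in* (7), *the formula holds whenever its right side lies in $K$. Every adequate design has $b\ge m_\succ$ and $c\ge m_\times$, and $(m_\times,m_\times,2)$ is adequate. For sufficiently small $\Delta$ the minimal design is $(m_\succ,m_\times,2)$.*

*Proof.* Apply Theorems 2.4 and 2.6 with Table 1. In (iii), the pivot $C$ attains both $d$ and $R$ if $c\le b$, and the pivot $B$ attains both if $a(b-1)\le(a-1)(c-1)$. The remaining range is (7). There $d=(a-1)(c-1)$ and $b<c$, so only finitely many pairs have $d<\nu_0$. ∎

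**Example 3.2.** Let $a=6$, $\alpha=0.05$, $P_0=0.9$ and $\delta=\sigma_y$, so that $\Delta=1/2$. The computation for $A\times\boldsymbol B$ in SKRR (Example 2.10) gives $m_\times=35$ and $P_\times(35)=0.909083$. For $A\times\boldsymbol B\times\boldsymbol C$ they obtain the size $840$ under the assumption $\sigma_{\alpha\gamma}^2=0$.

Without that assumption the minimal design is $(35,35,2)$, of size $14\,700$. The test (2) guarantees the power $0.909083$ in this design. No level $\alpha$ test guarantees $0.9$ in any smaller design.

## 4. Real and integer parameters for given variance components

The pivot theorem of SKRR also applies when the variance components are specified in advance. We extend this version as well. Fix $S$ and the variance components, and let "power" mean the power $\Pi(p,d,S/\tau)$ of the test (2). By (1) and (3), this expression makes sense for real parameters $n_F\ge2$.

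**Theorem 4.1.** *Let $G$ be a pivot, and let $F\ne A,G$ be a factor. Suppose that $G\succ F$, or that $k=1$.*

(i) *For real parameters and $\rho\ge1$, multiplying $n_G$ by $\rho$ gives at least as much power as multiplying $n_F$ by $\rho$.*

(ii) *For real parameters, replacing $(n_G,n_F)$ by $(n_Gn_F/2,\,2)$ preserves the size and does not decrease the power. Thus all such factors $F$ may be kept at two levels when maximizing the power or minimizing the size.*

(iii) *For integer parameters, suppose also that $F\notin t_G$ and*
$$
(3n_G-2)\,\sigma_{t_G}^2\ge\sigma_{y,\mathrm{active}}^2.\tag{8}
$$
*Then replacing $(n_G,n_F)$ by $(\lfloor n_Gn_F/2\rfloor,\,2)$ does not increase the size and does not decrease the power.*

**Remark 4.2.** For the models listed in SKRR, parts (i) and (ii) give their Theorem 2.7. Condition (8) holds for every $n_G$ if $t_G$ carries at least a quarter of the active variance, and it becomes weaker as $n_G$ grows. Some condition is needed, by the integer counterexample in SKRR (Example 4.1). There $n_G=3$ and the share of $t_G$ is $1/801$, whereas (8) asks for $1/7$.

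## 5. Conclusions

The pivots of a balanced ANOVA model are its outermost random factors. Each pivot imposes one noncentral $F$ inequality on the design, and no level $\alpha$ test can avoid it. These inequalities are also sufficient if one pivot attains both $d$ and $R$, and they are sufficient in every model for small effects. They then give the minimal integer design without approximation or simulation.

We have not determined a numerical value of $\nu_0$, and hence of $\Delta_0$. We also do not know whether (5) holds for all small designs in which $d$ and $R$ come from different pivots. For those designs our result is the pair of bounds $\Pi(p,d,R\Delta)\le P^*\le\min_GP_G$.

## Appendix A. Proofs

We begin with the published facts that we use.

**Lemma A.1.** (i) *The function $\Pi(p,d,\lambda)$ increases continuously and strictly from $\alpha$ to $1$ in $\lambda\ge0$. It is nonincreasing in the real variable $p>0$ and nondecreasing in the real variable $d>0$. Its limit $\Pi(p,\infty,\lambda)$ as $d\to\infty$ is the power of the $\chi^2$-test, which for $\lambda>0$ is strictly decreasing in $p=1,2,\dots$.*

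(ii) *Consider independent normal variables with a common unknown variance $\omega$. Let $p$ of them have mean vector $\mu$, let $d$ have mean zero, and let the rest have arbitrary unknown means. For every level $\alpha$ test of $\mu=0$, the infimum of the power over $|\mu|^2/\omega\ge\lambda$ is at most $\Pi(p,d,\lambda)$.*

For (i) see Ghosh (1973) and Das Gupta and Perlman (1974). Part (ii) is the maximin property of the $F$-test, a consequence of the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5).

For $P\in(\alpha,1)$ define $\Lambda_P(p,d)$ by $\Pi(p,d,\Lambda_P(p,d))=P$. By (i), it decreases to $\Lambda_P(p,\infty)>0$ as $d\to\infty$, and this limit is strictly increasing in $p$.

The next lemma is the standard decomposition of a balanced model, in the form that we need. Write $n_t=\prod_{F\in t}n_F$.

**Lemma A.2.** (i) *The space $\mathbb R^N$ is the orthogonal sum of the spaces $W_r$ over all terms $r$. For a random term $t$, the covariance matrix of $u_t$ is $(N/n_t)\sigma_t^2$ times the orthogonal projection onto*
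$$
L_t=\bigoplus\{W_r:\ r\subseteq t,\ r\text{ contains all fixed innermost factors of }t\}.
$$

(ii) *The vectors $Z_J$ are independent and normal, with covariance matrices $\eta_JI$, where*
$$
\eta_J=\sum_{t\text{ active},\ J\subseteq t}\sigma_t^2/R_t .
$$
*The mean $\mu$ of $Z_\emptyset$ satisfies $|\mu|^2=S$, and the other means vanish.*

(iii) *Every active term $t$ contains a pivot, and for every pivot $G\in t$,*
$$
R_t\ge2^{k(t)-1}R_G.\tag{A.1}
$$

*Proof.* (i) For a set $U$ of factors, let $Q_U$ be the operator that centers along each index in $U$ and averages over each other index. These are mutually orthogonal projections whose sum is the identity. The projection onto $W_r$ is the sum of the $Q_U$ for which $U\subseteq r$ and $U$ contains all innermost factors of $r$. These are exactly the sets $U$ for which $r$ is the smallest term containing $U$. This proves the decomposition.

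The covariance of $u_t$ is $(N/n_t)\sigma_t^2\sum Q_U$, summed over the sets $U\subseteq t$ that contain all fixed innermost factors of $t$. A set $U$ has these two properties if and only if the smallest term containing $U$ has them. This gives $L_t$.

(ii) If $t\supsetneq t_\emptyset$, then a minimal element of $t\setminus t_\emptyset$ is innermost in $t$. Hence active terms are random.

The innermost factors of $t_J$ lie in $J\cup\{A\}$. If $t_J\subseteq t$, a fixed innermost factor of $t$ that lies in $t_J$ is innermost in $t_J$, and so it equals $A$. Therefore, for a random term $t$, we have $W_{t_J}\subseteq L_t$ if and only if $t$ is active and $J\subseteq t$. The normalization of $Z_J$ multiplies variances by $n_{t_\emptyset}/N$, which gives $\eta_J$.

Independence holds because the covariance of $y$ acts as a scalar on each $W_r$. The mean of $y$ has no component in $W_{t_J}$ for $J\ne\emptyset$. Its component in $W_{t_\emptyset}$ has squared length $(N/n_{t_\emptyset})S$.

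(iii) Each random factor is a pivot or is nested in one, so every random term contains a pivot. If $G\in t$, then $t$ contains $t_G$ and $k(t)-1$ further pivots. These lie outside $t_G$ and have at least two levels each. ∎

The following lemma on a Behrens–Fisher problem is the main step for Theorem 2.4(iii).

**Lemma A.3.** *Fix $p,k,\alpha$ and a compact set $K\subset(\alpha,1)$. There are constants $\gamma$ and $\nu_0$ with the following property. Let $\nu_1,\dots,\nu_k\ge\nu_0$, let $\tau_1,\dots,\tau_k>0$, and put $\tau=\sum_j\tau_j$. Let $X\sim N_p(\mu,\tau I)$ and $s_j\sim\tau_j\chi^2_{\nu_j}/\nu_j$ be independent, and put $s=\sum_js_j$. Let $q_j$ be $p$ times the $(1-\alpha)$-quantile of the $F$-distribution with d.f. $p,\nu_j$. Then the event*
$$
|X|^2>\sum_jq_js_j-\gamma\sum_j\frac{s_j(s-s_j)}{\nu_js}\tag{A.2}
$$
*has probability at most $\alpha$ if $\mu=0$. For every $P\in K$, it has probability at least $P$ if $|\mu|^2\ge\sum_j\Lambda_P(p,\nu_j)\tau_j$.*

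*Proof.* Let $H(x,\lambda)=\mathbb P(\chi_p^2(\lambda)>x)$, let $g_\lambda(x)=-\partial_xH(x,\lambda)$ be the density, and define $q$ by $H(q,0)=\alpha$. Write $\Lambda_j=\Lambda_P(p,\nu_j)$, $\Lambda=\Lambda_P(p,\infty)$ and $\nu=\min_j\nu_j$. All $O(\cdot)$ bounds below hold for sufficiently large $\nu$. Their constants, and the meaning of "sufficiently large", depend only on $p,k,\alpha,K$.

*Step 1: the choice of $\gamma$.* Put $\gamma_\lambda=-q^2g_\lambda'(q)/g_\lambda(q)$. For $\lambda>0$, the ratio $g_\lambda(x)/g_0(x)$ is a power series in $x$ with positive coefficients. Its logarithmic derivative is therefore positive, and so $\gamma_\lambda<\gamma_0$. As $P$ runs through $K$, the number $\Lambda$ runs through a compact subset of $(0,\infty)$. Hence we can fix $\gamma$ with
$$
\max_{P\in K}\gamma_\Lambda<\gamma<\gamma_0=q(q-p+2)/2.\tag{A.3}
$$

*Step 2: preliminary bounds.* We claim that, uniformly in $x>0$ and $\lambda\ge0$,
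$$
\text{all partial derivatives of }H\text{ of orders }1,2,3\text{ are }O(1+x^{-3}).\tag{A.4}
$$
Indeed, $H$ is a Poisson mixture of central $\chi^2_m$ survival functions $h_m$. Each derivative in $\lambda$ replaces $h_m$ in the mixture by $(h_{m+2}-h_m)/2$. The central densities satisfy $0\le f_m\le1/2$ for $m\ge2$, and $f_m'=(f_{m-2}-f_m)/2$ for $m\ge3$. So $f_m,f_m',f_m''$ are bounded uniformly in $m\ge6$. For $m\le5$ they are $O(1+x^{-3})$ by the explicit formula for $f_m$. This proves (A.4).

Put $V_j=s_j/\tau_j$. Then
$$
EV_j=1,\qquad \operatorname{Var}V_j=2/\nu_j,\qquad E(V_j-1)^4=O(\nu_j^{-2}),\qquad EV_j^{\pm12}=O(1).
$$
Taylor's formula, (A.4) and the Cauchy–Schwarz inequality give
$$
EH(xV_j,\lambda)=H(x,\lambda)+O(1/\nu_j),
$$
uniformly for $q/2\le x\le2q$ and $\lambda\ge0$. By definition, $EH(q_jV_j,0)=\alpha$ and $EH(q_jV_j,\Lambda_j)=P$.

The function $x\mapsto EH(xV_j,0)$ is decreasing, and $\partial_xH(x,0)$ is bounded away from zero near $q$. Hence $q_j=q+O(1/\nu_j)$. It follows that $H(q,\Lambda_j)=P+O(1/\nu_j)$. The function $H(q,\cdot)$ has a positive continuous derivative, so its inverse is Lipschitz on a neighborhood of $K$. Altogether,
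$$
q_j=q+O(1/\nu_j),\qquad\Lambda_j=\Lambda+O(1/\nu_j).\tag{A.5}
$$

*Step 3: the rejection probability.* We treat level and power together. For the level put $\ell_j=\ell=0$ and $\pi=\alpha$. For the power put $\ell_j=\Lambda_j$, $\ell=\Lambda$ and $\pi=P$. Define
$$
w_j=\tau_j/\tau,\qquad Y_j=(q_jV_j,\ell_j),\qquad\bar Y=\sum_jw_jY_j,\qquad\bar V=\sum_jw_jV_j,\qquad y_0=(q,\ell).
$$
In both cases $EH(Y_j)=\pi$ holds exactly, for each $j$. With $e_{ij}=1/\nu_i+1/\nu_j$, put
$$
\theta=\sum_{i<j}w_iw_je_{ij},\qquad
\hat\theta=\frac1\tau\sum_j\frac{s_j(s-s_j)}{\nu_js}=\sum_{i<j}w_iw_je_{ij}\frac{V_iV_j}{\bar V},\qquad
\tilde Y=\bar Y-(\gamma\hat\theta,0).
$$
Note that $0\le\hat\theta\le\bar V/\nu$. The probability of (A.2) is nondecreasing in $|\mu|^2/\tau$, so we may assume $|\mu|^2/\tau=\sum_jw_j\ell_j$. The probability then equals $EH(\tilde Y)$. We will show that
$$
EH(\tilde Y)=\pi+\theta\,\big[(\gamma-\gamma_\ell)\,g_\ell(q)+O(\nu^{-1/2})\big].\tag{A.6}
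$$
The remainder must carry the factor $\theta$, because $\theta$ tends to zero when one weight tends to $1$.

Put
$$
M=\max_j\max(V_j,1/V_j),\qquad\rho=\max_j|V_j-1|+1/\nu .
$$
Then $EM^{12}=O(1)$ and $E\rho^4=O(\nu^{-2})$. Consider the convex hull of $y_0,Y_1,\dots,Y_k,\tilde Y$. By (A.5) and $\hat\theta\le\bar V/\nu$, each of its points has first coordinate at least $q/(2M)$ and distance $O(\rho)$ from $y_0$. By (A.4), the first and second derivatives of $H$ on this hull differ from their values at $y_0$ by $O(\rho M^3)$.

*Step 4: the correction term.* We have $V_iV_j/\bar V\le M^3$ and $|V_iV_j/\bar V-1|\le3\rho M^2$. Hence $\hat\theta\le\theta M^3$ and $|\hat\theta-\theta|\le3\theta\rho M^2$. The mean value theorem gives
$$
H(\tilde Y)-H(\bar Y)=\gamma\hat\theta\,\big(g_\ell(q)+O(\rho M^3)\big)=\gamma g_\ell(q)\,\theta+O(\theta\rho M^6).
$$
By the Cauchy–Schwarz inequality,
$$
EH(\tilde Y)-EH(\bar Y)=\theta\,\big[\gamma g_\ell(q)+O(\nu^{-1/2})\big].\tag{A.7}
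$$

*Step 5: the effect of averaging.* Expand each $H(Y_j)$ about $\bar Y$ with a second order remainder, and sum with the weights $w_j$. The linear terms cancel. Every quadratic form $B$ satisfies
$$
\sum_jw_jB(Y_j-\bar Y)=\sum_{i<j}w_iw_jB(Y_i-Y_j).
$$
Apply this to the Hessian form $B_0$ of $H$ at $y_0$, and to the squared norm. We obtain
$$
\sum_jw_jH(Y_j)-H(\bar Y)=\frac12\sum_{i<j}w_iw_j\Big[B_0(Y_i-Y_j)+O\big(\rho M^3|Y_i-Y_j|^2\big)\Big].
$$
By (A.5), the vector $Y_i-Y_j$ has mean $O(e_{ij})$. Its second coordinate is constant, and its first coordinate has variance $2q^2e_{ij}(1+O(1/\nu))$. Since $\partial_x^2H(y_0)=-g_\ell'(q)$, we get
$$
EB_0(Y_i-Y_j)=2\gamma_\ell\,g_\ell(q)\,e_{ij}+O(e_{ij}/\nu).
$$
Also $E|Y_i-Y_j|^4=O(e_{ij}^2)$. Hölder's inequality with exponents $4,4,2$ gives
$$
E\big(\rho M^3|Y_i-Y_j|^2\big)=O(\nu^{-1/2}e_{ij}).
$$
Therefore
$$
\pi-EH(\bar Y)=\theta\,\big[\gamma_\ell\,g_\ell(q)+O(\nu^{-1/2})\big].\tag{A.8}
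$$

Subtracting (A.8) from (A.7) proves (A.6). By (A.3), the number $(\gamma-\gamma_0)g_0(q)$ is negative, while $(\gamma-\gamma_\Lambda)g_\Lambda(q)$ has a positive lower bound for $P\in K$. So for $\nu\ge\nu_0$ the bracket in (A.6) is negative in the case of the level and positive in the case of the power. Since $\theta\ge0$, the lemma follows. ∎

**Proof of Theorem 2.1.** The pivots in an active term $t$ form a nonempty set. This set has $2^{k(t)-1}$ subsets of even cardinality and equally many of odd cardinality. Hence
$$
\sum_{|J|\text{ even}}\eta_J=\sum_{|J|\text{ odd}}\eta_J=\tau .
$$
By Lemma A.2(ii), the vectors $X\sim N_p(\mu,\tau I)$ and $Z\sim N_d(0,\tau I)$ are independent. This proves (3).

By (A.1) we have $\tau\le\sigma_{y,\mathrm{active}}^2/R$. For sharpness choose $G$ with $R_G=R$, keep $\sigma_y^2$ fixed, and let $\sigma_{t_G}^2\to\sigma_y^2$. The term $t_G$ is active and $k(t_G)=1$, so $\tau\to\sigma_y^2/R$. ∎

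**Proof of Theorem 2.4.** (i) Fix a pivot $G$ and put $L=L_{t_G}$. This space contains $W_{t_\emptyset}$ and $W_{t_G}$.

We claim that every summand $W_r$ of $L$ with $r\ne t_G$ belongs to a fixed term. Otherwise $G\in r$, since $G$ is the only random factor in $t_G$. If $A\succ G$, then $A\in r$ because $r$ is a term. If not, then $A$ is a fixed innermost factor of $t_G$, and again $A\in r$. In both cases $r=t_G$, which proves the claim.

Consider the classical linear model on $L$ given by
$$
x\sim N\big(m,\ (N/n_{t_G})\,\omega I_L\big),\qquad m\in L,\quad m\perp W_{t_G},\quad\omega>0.
$$
Regard the component of $m$ in $W_{t_\emptyset}$ as the effects of $A$. The hypothesis that it vanishes has d.f. $p,d_G$ and noncentrality parameter $R_GS/\omega$.

Let $e\sim N(0,\varepsilon I_N)$ be independent of $x$, where $\varepsilon>0$. By the claim and Lemma A.2(i), the array $x+e$ follows the ANOVA model, with
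$$
\sigma_y^2=\sigma_{y,\mathrm{active}}^2=\omega+\varepsilon .
$$
Let $\varphi$ be a level $\alpha$ test with guaranteed power $P$. Then $\psi_\varepsilon(x)=E[\varphi(x+e)\mid x]$ has level $\alpha$ in the linear model. Its power is at least $P$ whenever $S\ge\Delta(\omega+\varepsilon)$.

Along a suitable sequence $\varepsilon\to0$, the functions $\psi_\varepsilon$ converge weak* in $L^\infty$ to a test $\psi$. The power functions converge pointwise, because $x$ has a Lebesgue density on $L$. So $\psi$ has level $\alpha$ and has power at least $P$ whenever $S>\Delta\omega$. By continuity of the power, this also holds for $S=\Delta\omega$. Lemma A.1(ii) now gives $P\le\Pi(p,d_G,R_G\Delta)$.

(ii) By Theorem 2.1, the infimum of $\lambda$ over $H_\Delta$ is $R\Delta$. This gives the guaranteed power. Under the stated condition it equals one of the $P_G$, so (i) gives (5).

(iii) Let $\tau_G$ be the sum of the $\eta_J$ over the sets $J$ of odd cardinality with first element $G$. Each $Z_J$ enters exactly one of the vectors $X$ and $Z'_G$. So these vectors are independent, with
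$$
X\sim N_p(\mu,\tau I),\qquad s_G\sim\tau_G\chi^2_{d_G}/d_G,\qquad\sum_G\tau_G=\tau .
$$
Writing $G(J)$ for the first element of $J$, we obtain from (A.1)
$$
\sum_GR_G\tau_G=\sum_{t\text{ active}}\frac{\sigma_t^2}{R_t}\sum_{J\subseteq t,\ |J|\text{ odd}}R_{G(J)}\le\sigma_{y,\mathrm{active}}^2 .
$$
If $P\le\min_GP_G$, then $R_G\Delta\ge\Lambda_P(p,d_G)$ for every $G$. Under $H_\Delta$ we therefore have
$$
|\mu|^2=S\ge\Delta\sum_GR_G\tau_G\ge\sum_G\Lambda_P(p,d_G)\,\tau_G .
$$
Lemma A.3 gives the assertions on level and power. Together with (i), they imply (5). ∎

**Proof of Theorem 2.6.** (i) An adequate design has $P_G\ge P_0$ for every $G$, by Theorem 2.4(i).

(ii) The first statement follows from Theorem 2.4(ii). If all pivots are nested in the same factors, then $(d_G,R_G)$ is the same function of $n_G$ for every $G$. So all $n_G^*$ agree, and at $n^*$ all pairs $(d_G,R_G)$ agree.

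(iii) The only possible innermost factors of $t_G$ are $G$ and $A$. So (1) gives, in every design,
$$
d_G\ge R_G\,(n_G-1)/n_G\ge R_G/2.\tag{A.9}
$$
At $n^*$ we have $R_G\Delta\ge\Lambda_{P_0}(p,d_G)\ge\Lambda_{P_0}(p,\infty)$. Take $\nu_0$ from Theorem 2.4(iii) with $K=\{P_0\}$, and put $\Delta_0=\Lambda_{P_0}(p,\infty)/(2\nu_0)$. For $\Delta\le\Delta_0$ we get $d\ge\nu_0$, so the test (4) guarantees $P_0$.

(iv) The resulting design has $d=d_{G_0}$ and $R=R_{G_0}$. So the test (2) guarantees $P_{G_0}\ge P_0$. ∎

**Proof of Theorem 2.7.** Write $\Lambda=\Lambda_{P_0}$. Let $p_0$ be the value of $p$ when all factors that $A$ is nested in have two levels. Call a design *feasible* if $P_G\ge P_0$ for every $G$. Adequate designs are feasible by Theorem 2.4(i), and feasible designs satisfy
$$
R_G\Delta\ge\Lambda(p,\infty)\ge\Lambda(p_0,\infty)\quad\text{for all }G.\tag{A.10}
$$

(i) Take $\nu_0$ from Theorem 2.4(iii) for $p_0$ and $K=\{P_0\}$. Choose $\nu_1\ge\nu_0$ with $\Lambda(p_0,\nu_1)\le\Lambda(p_0+1,\infty)$, and let $\Delta\le\Lambda(p_0,\infty)/(2\nu_1)$.

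In a feasible design, reduce all parameters outside $\bigcup_GI_G$ to $2$. This leaves every $R_G$ unchanged. By (A.9) and (A.10), the reduced design has $d\ge\nu_1$.

If the original design has $p=p_0$, then no $P_G$ changes. If it has $p>p_0$, then (A.10) gives
$$
R_G\Delta\ge\Lambda(p_0+1,\infty)\ge\Lambda(p_0,\nu_1).
$$
In both cases the reduced design is feasible, and by Theorem 2.4(iii) it is adequate. A feasible design of minimal size must equal its reduction. This proves (i).

(ii) Let $\Delta$ be so small that $M=\Lambda(p_0,\infty)/\Delta>1$. For an adequate design, the numbers $x_F=\log n_F/\log M$ satisfy the constraints in (6), by (A.10). Hence $N\ge M^\kappa$.

Conversely, let $x$ be optimal in (6). It vanishes outside $\bigcup_GI_G$. Put $M'=\Lambda(p_0,1)/\Delta\ge M$ and $n_F=\lfloor2(M')^{x_F}\rfloor$ for $F\ne A$. Then $p=p_0$ and $R\ge M'$. So the test (2) guarantees at least $\Pi(p_0,1,M'\Delta)=P_0$, and the size is at most a constant times $(M')^\kappa$.

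(iii) Any single constraint gives $\kappa\ge1$. Weights of total $1$ satisfy all constraints if and only if their support lies in every $I_G$. ∎

**Proof of Theorem 4.1.** Under either hypothesis, every active term that contains $F$ also contains $G$. If $G\succ F$, then $F$ lies in no term $t_{G'}$. Indeed, no factor of $t_{G'}$ is nested in a random factor.

(i) Compare the design with $n_G$ multiplied by $\rho$ to the design with $n_F$ multiplied by $\rho$. In the first design each active $R_t$ is at least as large, so $\tau$ is no larger. Also $p$ is no larger, since it does not depend on $n_G$.

If $F$ lies in no $t_{G'}$, then $d$ does not depend on $n_F$ and is nondecreasing in $n_G$. Otherwise $k=1$, and $F$ is a factor of $t_G$ that is not innermost. Then $d$ is multiplied by $\rho$ in the second design, and by $(\rho n_G-1)/(n_G-1)\ge\rho$ in the first. In both cases $d$ is at least as large in the first design. Lemma A.1(i) completes the comparison.

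(ii) Apply (i), with $\rho=n_F/2$, to the design in which $n_F$ has been replaced by $2$.

(iii) Write $g=n_G$ and $m=n_F$. We may assume $m\ge3$. The replacement does not increase the size, leaves $p$ unchanged, and does not decrease $d$. It remains to show that $\tau$ does not increase.

Split (3) as
$$
\tau=\tau_0+\frac xg+\frac z{gm}.
$$
The three parts collect the terms without $G$, the terms with $G$ but without $F$, and the terms with $F$. The numbers $\tau_0,x,z$ do not depend on $g$ or $m$. Since $2\lfloor gm/2\rfloor\ge gm-1$, it suffices to prove
$$
\frac{2x+z}{gm-1}\le\frac{mx+z}{gm},\qquad\text{that is,}\qquad z\le m\big(g(m-2)-1\big)x.\tag{A.11}
$$

Put $f=R_G/g$. Since $F\notin t_G$, we have $x\ge\sigma_{t_G}^2/f$. The factor $F$ is not a pivot, so the argument for (A.1) gives $R_t\ge2^{k(t)-1}fgm$ for each active term $t$ containing $F$. Using (8), we obtain
$$
z\le\frac{\sigma_{y,\mathrm{active}}^2-\sigma_{t_G}^2}{f}\le\frac{3(g-1)\sigma_{t_G}^2}{f}\le3(g-1)x .
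$$
For $m\ge3$ this implies (A.11). ∎
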